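# How Well Can an Online 3/4-Approximation Algorithm for MAX SAT Do on Long Clauses?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known one-pass $\frac34$-approximation algorithms for MAX SAT come with the same guarantee for every clause length. We make two changes to van Zuylen's probabilities that keep the guarantee $\frac34$ for lengths one and two and raise it to $1-B_k$ for length $k$. The numbers $B_k$ obey an explicit recursion, with $B_3=\frac{529}{2560}$ and $B_k\sim\frac35(\frac34)^k$. We then consider all online algorithms that keep $\frac34$ for lengths one and two and that see, for each clause of the current variable, only its name, weight, length and the sign of that variable. Among these, our guarantee is optimal for every $k$ against an adaptive online adversary, and $B_k$ is asymptotically optimal against an oblivious one. Against either adversary, every such algorithm has a worse guarantee than LP rounding for each $k\ge3$.

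## 1 Introduction

An instance of MAX SAT consists of Boolean variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$, where $C_j$ has weight $w_j\ge0$ and is a disjunction of $k_j\ge1$ literals on distinct variables. The goal is an assignment that satisfies as much weight as possible. We write $W$ for the total weight, and $SAT$ and $UNSAT$ for the weight that an algorithm does and does not satisfy.

Long clauses ought to be easy. Fair coin flips, and hence Johnson's algorithm [7], lose at most $\sum_j2^{-k_j}w_j$, but this bound is poor for unit clauses. Linear programming can serve short and long clauses together. Goemans and Williamson [6] obtained the ratio $\frac34$ by LP rounding. Asano and Williamson [1] gave a rounding that satisfies a unit clause with probability at least $\frac34z_j$, and a clause of length $k\ge2$ with probability at least $(1-\frac49(\frac34)^k)z_j$, where $z_j$ is the LP value of the clause. Semidefinite programming gives better overall ratios; see Deng [5].

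Poloczek and Schnitger [11] reached $\frac34$ with an *online* algorithm, which fixes each variable when it is presented. Van Zuylen [13] simplified the probabilities and described each step as a zero-sum game against the optimum. Buchbinder, Feldman, Naor and Schwartz [4] derived such an algorithm from submodular maximization, and Poloczek, Schnitger, Williamson and van Zuylen [12] gave a deterministic version with two passes. Online algorithms cannot beat $\frac34$ [10], even if they see each clause in full [8]. These hardness results, however, need only clauses of length at most two.

In [13], one potential function yields both an online algorithm and an LP rounding algorithm, with the same guarantee. This leads us to ask whether the two approaches remain equally strong once the guarantee may depend on the clause length. We say that an algorithm has *loss sequence* $(b_k)$ if
$$E[UNSAT]\le\sum_jb_{k_j}w_j$$
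on satisfiable formulas. How small can $b_3,b_4,\dots$ be for an online algorithm with $b_1=b_2=\frac14$?

The analyses in [4,11,12,13] give $b_k=\frac14$ for all $k$. For the algorithm of [13], the loss really does not tend to zero. Given $x_1\vee\dots\vee x_k$ with weight $1$ and $\bar x_1$ with weight $\frac38$, it sets $x_1$ to true with probability $\frac58$ and loses $\frac{15}{64}$. So $b_1=\frac14$ forces $b_k\ge\frac9{64}$.

We give an online algorithm with $b_1=b_2=\frac14$ and $b_k=B_k\le\frac35(\frac34)^k$. On arbitrary formulas it achieves $\sum_j(1-B_{k_j})w_jz_j$ for every LP solution, without solving the LP. Our lower bounds concern the input model in which this algorithm and that of [13] operate, where clause lengths are visible but future literals are not. If the opponent in the game may react to the algorithm's earlier choices, then no single $B_k$ can be lowered. If it may not, then the constant $\frac35$ is still optimal as $k\to\infty$, and LP rounding is strictly better for every $k\ge3$. The table shows the values of $b_k$ when $b_1=b_2=\frac14$.

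| $k$ | 3 | 4 | 5 | 6 | large $k$ |
|---|---|---|---|---|---|
| Our algorithm, and lower bound for adaptive opponents | .2066 | .1628 | .1258 | .0963 | $(\frac35-o(1))(\frac34)^k$ |
| Lower bound for oblivious opponents | .2031 | .1563 | .1182 | .0889 | $(\frac35-o(1))(\frac34)^k$ |
| LP rounding [1] | .1875 | .1406 | .1055 | .0791 | $\frac49(\frac34)^k$ |

As in [1], we treat the guarantee $a$ for unit clauses as a parameter. Choosing $a=0.78$ gives an online $0.78$-approximation algorithm for formulas with no clause of length exactly two.

Section 2 defines the game and a potential function that depends on clause lengths. Section 3 gives the algorithm. Sections 4 and 5 prove the lower bounds for adaptive and oblivious opponents.

## 2 A Potential Function That Depends on Clause Lengths

In round $i$ of the game, an opponent presents $x_i$ and lists the clauses that contain it. For each it gives the name, weight, length and the sign of $x_i$. This is Model 1 of Pena and Borodin [9]. The opponent also fixes a value $q_i\in[0,1]$, which the algorithm never sees, and then the algorithm sets $x_i$. By the end, each clause must have received as many literals as its length.

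The opponent's value for the literal $x_i$ is $q_i$, and for $\bar x_i$ it is $1-q_i$. We let $z_j$ be the sum of these values over $C_j$, capped at $1$. For a fixed formula, the maximum of $\sum_jw_jz_j$ is the optimum $OPT_{LP}$ of the standard LP relaxation.

The opponent may be randomized. The number of rounds, the number of clauses and the weights are bounded by constants that the algorithm is not told. An *adaptive* opponent may base round $i$ on the values of $x_1,\dots,x_{i-1}$; this is the adaptive online adversary of Ben-David et al. [3]. An *oblivious* opponent may not. An algorithm has loss sequence $(b_k)$ against a class of opponents if
$$E[UNSAT]\le E\Big[\sum_jb_{k_j}w_j\Big]$$
for every opponent in the class whose values are $0$ or $1$ and satisfy all clauses.

### 2.1 The Coefficients

Fix $a\in(\frac12,1)$, and put $d=2a-1$ and $\kappa=a/(a+d)$. In the main case $a=\frac34$, we have $d=\frac12$ and $\kappa=\frac35$. Define $A_r=a^r$ for $r\ge0$, and for $r\ge1$ define
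$$B_1=1-a,\qquad D_r=A_r-B_r,\qquad B_{r+1}=\max_{0\le y\le1}\,(a-dy)(B_r+D_ry).\tag{1}$$
Note that $D_1=d$. The factor $a-dy$ is the probability that a literal of LP value $y$ is set to false by a linear rounding function, as used in [6].

**Lemma 1.** *The following hold for all $r\ge1$.*

(i) *The ratio $B_r/a^r$ is nondecreasing in $r$ and tends to $\kappa<1$.*

(ii) *The maximum in (1) is attained at $y_r=\frac12(a/d-B_r/D_r)\in[0,\frac12]$, so that*
$$B_{r+1}=\frac{(aD_r+dB_r)^2}{4dD_r}.$$
*In particular, $y_1=\frac12$ and $B_2=\frac14$.*

(iii) *For all $y,s\in[0,1]$, we have $(a-dy)\big(B_r+D_r(y+s)\big)\le B_{r+1}+D_{r+1}s$.*

*Proof.* Let $c_r=B_r/a^r$. Then $c_{r+1}=f(c_r)$, where
$$f(c)=\max_{0\le y\le1}(1-dy/a)\big(c+(1-c)y\big).$$
The function $f$ is continuous and nondecreasing on $[0,1]$. The expression being maximized is concave in $y$, with value $c$ and slope $1-c/\kappa$ at $y=0$. Hence $f(\kappa)=\kappa$, and $f(c)>c$ for $c<\kappa$. Since $(1-a)(a+d)=a^2-d^2$, we have $c_1<\kappa$, and (i) follows.

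The quadratic in (1) has roots $a/d$ and $-B_r/D_r$, and $y_r$ is their midpoint. By (i), $B_r/D_r=c_r/(1-c_r)$ lies between $(1-a)/d$ and $a/d$, with the first value taken at $r=1$. This gives (ii).

Both sides of (iii) are affine in $s$, and the case $s=0$ is (1). For $s=1$, the left side is at most $aA_r+y(aD_r-dA_r)$. This is at most $A_{r+1}$, because $D_r/A_r\le1-c_1=d/a$. □

### 2.2 The Potential

A clause is *alive* if it has been announced, is not yet satisfied by the algorithm, and has literals still to come. For such a clause, let $r_j$ be the number of these literals. Let $s_j$ be the sum of the opponent's values for its earlier literals, capped at $1$. The potential after round $i$ is
$$\Phi(i)=\sum_{j\text{ alive}}w_j\,(B_{r_j}+D_{r_j}s_j).$$
Thus we reserve $B_r$ for a clause that the opponent has yet to satisfy, and the larger amount $A_r$ for a clause that it has already satisfied. The algorithm cannot tell these cases apart, and part (iii) of Lemma 1 will let it treat them alike.

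## 3 A Randomized Algorithm with Discounted Weights

For $r\ge2$, let $\gamma_r=D_{r-1}/d$. For $a=\frac34$ we get $\gamma_2=1$, $\gamma_3=\frac58$ and $\gamma_4\approx0.43$.

When $x_i$ is presented, consider the alive clauses that contain it, including those just announced, and count the current literal in $r_j$. Let $W_i$ and $\overline W_i$ be the weight of those with $r_j=1$ that contain $x_i$ and $\bar x_i$ respectively. Let $F_i$ and $\overline F_i$ be the corresponding sums of $\gamma_{r_j}w_j$ over those with $r_j\ge2$. The algorithm sets $x_i$ to true with probability
$$p=\min\{a,\max\{1-a,\alpha\}\},\qquad\text{where }\ \alpha=\frac{W_i+F_i-\overline W_i}{F_i+\overline F_i}.\tag{2}$$
If the denominator is zero, it uses $p=a$ when $W_i\ge\overline W_i$, and $p=1-a$ otherwise.

The expression for $\alpha$ is van Zuylen's. Our two changes are the discounts $\gamma_r$, which resemble Johnson's modified weights, and the restriction of $p$ to $[1-a,a]$.

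**Theorem 2.** *Against every adaptive opponent, algorithm (2) satisfies*
$$E[UNSAT]\le E\Big[\sum_jB_{k_j}w_j+d\sum_jw_j(1-z_j)\Big].\tag{3}$$
*In particular, it has loss sequence $(B_k)$.*

*Proof.* Condition on everything up to and including the opponent's move in round $i$. Add $B_{k_j}w_j$ to the potential for each newly announced clause, which has $r_j=k_j$ and $s_j=0$.

Write $p=1-a+d\eta$ with $\eta\in[0,1]$. A literal on $x_i$ is set to false with probability $u=a-dy$, where $y=\eta$ for $x_i$ and $y=1-\eta$ for $\bar x_i$. Consider an alive clause with $r_j=r$ and $s_j=s$ that contains such a literal, and let $t$ be the opponent's value for the literal.

If $r\ge2$, the expected new potential of the clause, per unit of weight, is at most
$$u\big(B_{r-1}+D_{r-1}(s+t)\big)\le B_r+D_rs+d\gamma_ru\,(t-y),$$
by Lemma 1(iii). If $r=1$, the clause leaves the potential and is lost with probability $u$. Since $z_j\le s+t$,
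$$u=B_1+d(1-y)\le B_1+D_1s+d(1-z_j)+d(t-y).$$

In both bounds, $B_r+D_rs$ is the old potential of the clause. We have $t-y=q_i-\eta$ and $u=1-p$ for a positive literal, and $t-y=\eta-q_i$ and $u=p$ for a negative one. So the terms containing $t-y$, weighted and summed, equal
$$d\,(q_i-\eta)\,G,\qquad\text{where }\ G=W_i+(1-p)F_i-\overline W_i-p\overline F_i.$$
By (2), $G>0$ implies $p=a$ and hence $\eta=1$. Similarly, $G<0$ implies $\eta=0$. Therefore $(q_i-\eta)G\le0$, whatever the value of $q_i$.

It follows that the expected loss in round $i$, plus the expected change in $\Phi$, is at most the sum of $B_{k_j}w_j$ over the new clauses plus the sum of $dw_j(1-z_j)$ over the alive clauses that end at $x_i$. The potential starts and ends at zero, so summing over the rounds gives (3). □

**Corollary 3.** *Fix a formula and an order of its variables.*

(i) *For $a=\frac34$ and every $q\in[0,1]^n$, we have $E[SAT]\ge\sum_j(1-B_{k_j})w_jz_j$, and all $B_k\le\frac14$.*

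(ii) *For $a=0.78$, if no clause has length two, then $E[SAT]\ge0.78\,OPT_{LP}$.*

(iii) *A deterministic two-pass algorithm achieves the same bounds, using a number of arithmetic operations linear in the size of the formula.*

*Proof.* By (1), $B_{r+1}$ is a nondecreasing function of $A_r$ and $B_r$. So once the sequence $(B_r)$ decreases, it never increases again. For $a=\frac34$ we have $B_3=\frac{529}{2560}<B_2$. For $a=0.78$ we have $B_3<0.2193<B_1=0.22$, and again $B_3<B_2$. In both cases $1-B_k\ge d$ for all $k$, so $1-B_k-d(1-z_j)\ge(1-B_k)z_j$. Parts (i) and (ii) now follow from (3).

For (iii) we use the two-pass method of [12]. The first pass computes probabilities by (2) but sets no variables. After each round, it multiplies the weight of each clause containing $x_i$ by the probability that its literal is false. The proof of Theorem 2 applies to these weights, with the expectations now being exact updates. It shows that independent rounding with the computed probabilities satisfies (3) for every $q$. The second pass applies the method of conditional expectations. □

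**Remark 4.** Adaptive opponents arise in quantified formulas. Suppose that some variables are set, in their turn, by a minimizing player, and that the last variable of every clause is ours. Let $V$ be the minimax value of the satisfied weight. Run (2), counting only our literals in $k_j$ and discarding the clauses that the minimizer satisfies. Let $q$ be the replies of an optimal strategy to the minimizer's actual moves. Discarding a clause only lowers $\Phi$. The term $dw_j(1-z_j)$ arises only for clauses in which all the minimizer's literals are false, so these terms total at most $d(W-V)$. Hence $E[UNSAT]\le\sum_jB_{k_j}w_j+d(W-V)$ against every minimizer.

## 4 A Matching Bound for Adaptive Opponents

Our opponents are easiest to describe if they may falsify unit clauses. Call an opponent *tame* if its values are $0$ or $1$ and satisfy every clause of length at least two. Let $P$ and $Q$ be the weight of the unit clauses that it satisfies and falsifies, respectively. For these clauses, (3) allows a loss of $(1-a)P+aQ$. We therefore define the *net loss* of an algorithm as
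$$NET=UNSAT-(1-a)P-aQ.$$

We first show that a guarantee for satisfiable formulas already controls the net loss. The proof uses pairs of two-literal clauses with concealed second literals, a device that also underlies the $\frac34$ bound of Poloczek [10]. We write $x^+=\max\{x,0\}$.

**Lemma 5.** *Suppose an online algorithm $\mathcal A$ has loss sequence $(b_k)$ against adaptive (respectively, oblivious) opponents, with $b_1\le1-a$ and $b_2\le\frac14$. Then for every tame opponent of the same kind and every $\varepsilon>0$, some online algorithm $\mathcal A'$ has*
$$E[NET]\le E\Big[\sum_{j:\,k_j\ge2}b_{k_j}w_j+(Q-P)^+\Big]+\varepsilon.$$

*Proof.* The algorithm $\mathcal A'$ runs $\mathcal A$ on a modified input and copies its values. Suppose a variable arrives with a unit clause $\ell$ of weight $\lambda$. Then $\mathcal A'$ first presents $M$ new variables, called *coins*. Each coin occurs positively in one new clause and negatively in another, both of length two and weight $2\lambda/M$. One clause of each pair is *selected*, uniformly and independently, and the other is *spare*. The original variable is then presented, with $\ell$ serving as the second literal of the selected clauses instead of as a unit clause.

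For the analysis, we complete this input to a satisfiable one. The opponent gives each coin the value that makes its literal in the selected clause true exactly when $\ell$ is false under $q$. This satisfies all selected clauses. At the very end, it presents a variable $v$ with value $0$. The spare clauses that come from true unit clauses are already satisfied by their coins, and they receive the literal $v$. The other spare clauses receive $\bar v$. Finally, it adds the unit clause $\bar v$ with weight $(P-Q)^+$. The result is an opponent of the same kind as the original one, and it satisfies every clause.

When $\mathcal A$ sets a coin, it does not know which clause is selected. Hence the weight $\lambda'$ of the selected clauses that survive their $M$ coins is $2\lambda/M$ times a $\mathrm{Bin}(M,\frac12)$ variable, and $E|\lambda'-\lambda|\le\lambda/\sqrt M$. The surviving spare clauses have weight $2\lambda-\lambda'$. Let $\Delta$ be the sum of $|\lambda'-\lambda|$ over all original unit clauses, so that $E[\Delta]\le E[P+Q]/\sqrt M$.

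Before $v$ arrives, $\mathcal A$ loses at least the loss of $\mathcal A'$ minus $\Delta$. At $v$ it loses at least
$$\min\{P,\ Q+(P-Q)^+\}-\Delta=P-\Delta.$$
The new clauses of length two have total weight $4(P+Q)$. The guarantee of $\mathcal A$ therefore bounds the expected loss of $\mathcal A'$ by
$$E\Big[\sum_{j:\,k_j\ge2}b_{k_j}w_j+Q+(1-a)(P-Q)^++2\Delta\Big].$$
Now use $Q+(1-a)(P-Q)^+=(1-a)P+aQ+(1-a)(Q-P)^+$, and take $M$ large. □

**Theorem 6.** *If an online algorithm has loss sequence $(b_k)$ against adaptive opponents, with $b_1\le1-a$ and $b_2\le\frac14$, then $b_k\ge B_k$ for every $k\ge2$.*

*Proof.* A *phase* uses one clause $C$ of weight $1$, consisting of $k$ positive literals on new variables. Suppose that $r$ of them remain and that the algorithm has not satisfied $C$. The opponent presents the next variable $x$ together with a unit clause $\bar x$ of weight $\lambda$, and gives $x$ the value $1$ with probability $y$, as follows.

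| State | $y$ | $\lambda$ |
|---|---|---|
| opponent has satisfied $C$ | $0$ | $A_{r-1}$ |
| opponent has not, and $r\ge2$ | $y_{r-1}$ | $B_{r-1}+D_{r-1}y_{r-1}$ |
| opponent has not, and $r=1$ | $1$ | $1$ |

Once the algorithm satisfies $C$, the remaining variables come without unit clauses and get the value $1$. This opponent is tame.

We claim that, for every algorithm, the expected net loss in the rest of the phase is $A_r$ in the first state and $B_r$ in the other two. We use induction on $r$. If the algorithm sets $x=1$, it loses $\lambda$ and nothing more. If it sets $x=0$, its expected further net loss is again $\lambda$. For $r=1$ this is the weight of $C$. For $r\ge2$ it follows from the induction hypothesis, because the opponent's draw is independent of the algorithm's choice. The expected amount subtracted for the current unit clause is $\lambda(1-a+dy)$. So the expected net loss is $\lambda(a-dy)$, which equals $A_r$, $B_r$ and $B_1$ in the three rows. This proves the claim.

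Next, each phase contributes a nonnegative amount to $P-Q$ in expectation, given the earlier phases. A step contributes $\lambda(1-2y)$, which is nonnegative in the first two rows by Lemma 1(ii). The third row contributes $-1$. It is reached only when the algorithm sets $x=0$ in the second row with $r=2$. Since $y_1=\frac12$, the last step is then equally likely to be in the first row, where it contributes $+1$.

Now play $T$ phases. Each changes $P-Q$ by at most $k$. After subtracting the conditional expectations, these changes form a martingale difference sequence of total variance at most $k^2T$. Hence $E[(Q-P)^+]\le k\sqrt T$. Lemma 5 gives $TB_k\le Tb_k+k\sqrt T+\varepsilon$, and we let $T\to\infty$. □

Theorems 2 and 6 together show that a sequence with $b_1=1-a$ and $b_2=\frac14$ is achievable against adaptive opponents if and only if $b_k\ge B_k$ for all $k$.

**Remark 7.** The clause $C$ could be shown in full at the start of a phase without affecting the claim. So suppose that an algorithm sees all literals of each announced clause, and satisfies (3) against adaptive opponents with $b_k$ in place of $B_k$ and with $b_1\le1-a$. A single phase then shows that $b_k\ge B_k$ for every $k\ge2$.

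## 5 Bounds for Oblivious Opponents

An oblivious opponent cannot withhold its unit clauses when $C$ becomes satisfied. We replace $C$ by many overlapping clauses and use convexity instead.

The variables come in consecutive *blocks* of size $N$. A *family* of weight $\omega$ has one clause of length $k$ for each tuple $\nu=(\nu_1,\dots,\nu_k)$ of distinct indices in $[N]$, and these clauses share the weight $\omega$ equally. The $i$-th literal of clause $\nu$ is on variable number $\nu_i$ of some block. Clause names reveal only the family and $\nu$. We use two facts.

(a) For any sets $S_1,\dots,S_k\subseteq[N]$, the fraction of tuples with $\nu_i\in S_i$ for all $i$ is $\prod_i(|S_i|/N)+O(k^2/N)$.

(b) Suppose the opponent's values in a block are independent, equal $1$ with probability $y$, and affect only what is presented in later blocks. Then they are independent of the algorithm's values in that block. So if the algorithm gives a certain value to a fraction $u$ of the block, the fraction that gets this value and has $q=1$ is $yu$, up to an error of expected size $O(N^{-1/2})$.

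For fixed $k$, all resulting errors vanish as $N\to\infty$, uniformly over all algorithms. A *coin block* is a block as in (b) with $y=\frac12$. Every algorithm agrees with the opponent on half of a coin block, up to such an error.

Our first bound covers every $k$. It adapts the halving idea of Azar, Gamzu and Roth [2], who showed that $\frac23$ is optimal when clause lengths are hidden.

**Lemma 8.** *If an online algorithm has loss sequence $(b_k)$ against oblivious opponents, with $b_1\le1-a$, then for every $k\ge2$,*
$$b_k\ge\varphi(a),\qquad\text{where }\ \varphi(t)=\sum_{i=1}^{k-1}4^{-i}t^{k-i}+4^{1-k}(1-t).$$
*For $a=\frac34$ this says $b_k\ge(3^k-1)/(2\cdot4^k)$, which exceeds $\frac49(\frac34)^k$ for all $k\ge3$.*

*Proof.* The function $\varphi$ is convex and nondecreasing on $[0,1]$, since its linear terms cancel. Present $k-1$ coin blocks, followed by a *pool* block in which the opponent's values are $0$. The pool variables carry negative unit clauses that share the weight $\lambda=\varphi'(a)$ equally.

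For each $\sigma\in\{+,-\}^{k-1}$ there is a family of weight $2^{1-k}$. A clause in it takes its $i$-th literal from coin block $i$ with sign $\sigma_i$, up to and including the first literal that is true under $q$. Its remaining literals are positive pool literals. If none of its $k-1$ coin literals is true under $q$, its last literal is a negative pool literal. The opponent satisfies every clause.

Up to vanishing errors, a coin literal of a random clause is false for both players with probability $\frac14$, and false for the algorithm alone with probability $\frac14$. So if the algorithm sets a fraction $t$ of the pool to $0$, its loss is $\varphi(t)+\lambda(1-t)$, up to vanishing errors. By convexity this is at least $\varphi(a)+\lambda(1-a)$. The guarantee allows at most $b_k+\lambda(1-a)$. Letting $N\to\infty$ proves the bound, and summing the geometric series gives its value at $a=\frac34$. □

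The case $k=2$ shows that $b_2=\frac14$ is the smallest possible value. For $a=\frac34$ and large $k$, Lemma 8 gives the constant $\frac12$. To reach $\frac35$, we follow the adaptive opponent more closely and make each literal true with only a small probability.

**Theorem 9.** *If an online algorithm has loss sequence $(b_k)$ against oblivious opponents, with $b_1\le1-a$ and $b_2\le\frac14$, then $\liminf_{k\to\infty}b_k/B_k\ge1$.*

*Proof.* By Lemma 1(i), it suffices to show that $\liminf b_k/a^k\ge\kappa$. Fix $\beta,\delta>0$ and an integer $T\ge1$. For large $k$, put
$$h=\lfloor k/(T+1)\rfloor,\qquad y=\beta/h\le\tfrac12,\qquad\theta=(1-y)^h.$$

The opponent presents the following blocks, in order:

- a coin block;
- blocks $1,\dots,T$, whose values are independently $1$ with probability $y$;
- block $0$, whose values are $0$;
- a *free* block, whose values are $1$.

Each block $g\in\{0,\dots,T\}$ carries negative unit clauses that share a weight $\lambda_g$ equally. We choose $\lambda_g$ below. In the longer clauses, all literals outside the coin block are positive.

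The *main* family has weight $1$. Its clauses take $h$ literals from each of the blocks $1,2,\dots$, up to and including the first block $s$ in which one of these literals is true under $q$. The remaining $k-sh$ literals come from block $0$. If there is no such $s\le T$, the remaining literals come from the free block.

For each $g\in\{0,\dots,T\}$ and each sign there is also a *guard* family of weight $\delta$. Its clauses begin with a coin literal of that sign. Their other $k-1$ literals come from block $g$ if the coin literal is true under $q$, and from the free block otherwise. This opponent is tame and oblivious.

Let $u_g$ be the fraction of block $g$ that an algorithm sets to $0$. Put $\bar u_0=a$, and $\bar u_g=a-dy$ for $g\ge1$. The unit clauses of block $g$ cause a loss of $\lambda_g(1-u_g)$, and the expected amount subtracted for them in $NET$ is $\lambda_g(1-\bar u_g)$. By (a) and (b), the expected net loss is at least $E[L(u)]$, up to vanishing errors, where
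$$L(u)=\sum_{s=1}^TM_s(u)+\frac\delta2\sum_{g=0}^Tu_g^{k-1}-\sum_{g=0}^T\lambda_g(u_g-\bar u_g)$$
and
$$M_s(u)=(1-\theta)\theta^{s-1}\,u_1^h\cdots u_s^h\,u_0^{k-sh}.$$
Since $y\le\frac12$, the variable $Q-P$ has nonpositive mean, and its variance vanishes as $N\to\infty$. So Lemma 5 gives
$$\big(1+2(T+1)\delta\big)\,b_k\ \ge\ \min_{u\in[0,1]^{T+1}}L(u).\tag{4}$$

Let $n_{sg}$ be the exponent of $u_g$ in $M_s$. Each $n_{sg}$ is either $0$ or at least $h$, and $\sum_gn_{sg}=k$. Put $m_s=M_s(\bar u)$ and $m_*=\sum_sm_s\le a^k$, and choose $\lambda_g=\sum_sm_sn_{sg}/\bar u_g$. Writing $u_g=\bar u_g(1+\xi_g)$ and $X_s=\sum_gn_{sg}\xi_g$, we get
$$L(u)=\sum_sm_s\Big[\prod_g(1+\xi_g)^{n_{sg}}-X_s\Big]+\frac\delta2\sum_gu_g^{k-1}.\tag{5}$$
We show that $L(u)\ge(1-\varepsilon_k)m_*$ for all $u$ when $k$ is large, where $\varepsilon_k=9\sqrt k/h\to0$.

First suppose that some $\xi_g>k^{-3/4}$. All $\bar u_g$ are at least $\frac12$, so all $\xi_g$ are at most $1$, and the first sum in (5) is at least $-ka^k$. The second term is at least
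$$\tfrac\delta2(a-dy)^{k-1}(1+k^{-3/4})^{k-1}.$$
Since $ky$ is bounded, this is $\Omega(a^ke^{k^{1/4}/2})$, which exceeds $(k+1)a^k$ for large $k$. Hence $L(u)\ge a^k\ge m_*$.

Now suppose that all $\xi_g\le k^{-3/4}$, and fix $s$. If $X_s\le-1$, the bracket in (5) is at least $1$. Otherwise, the positive terms of $X_s$ sum to at most $k^{1/4}$, and so $\sum_gn_{sg}|\xi_g|\le3k^{1/4}$. Therefore $|\xi_g|\le3k^{1/4}/h$ whenever $n_{sg}>0$, and $\sum_gn_{sg}\xi_g^2\le\varepsilon_k$. Using $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$, we find that the bracket is at least
$$e^{X_s-\varepsilon_k}-X_s\ge1-\varepsilon_k.$$
This proves the bound on $L$.

Finally, $m_s/a^k=(1-\theta)\theta^{s-1}(1-dy/a)^{sh}$. Letting $k\to\infty$ in (4), we obtain
$$\big(1+2(T+1)\delta\big)\liminf_{k\to\infty}\frac{b_k}{a^k}\ \ge\ \sum_{s=1}^T(1-e^{-\beta})\,e^{-\beta(s-1)}\,e^{-\beta sd/a}.$$
Letting $\delta\to0$ and then $T\to\infty$ gives the lower bound
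$$\frac{(1-e^{-\beta})\,e^{-\beta d/a}}{1-e^{-\beta(1+d/a)}},$$
which tends to $1/(1+d/a)=\kappa$ as $\beta\to0$. □

## 6 Conclusion and Open Questions

Online algorithms that see only clause lengths, and no future literals, match LP rounding on clauses of length one and two. If they keep that guarantee, they fall behind at every greater length. Their loss can still decay at the same exponential rate, with optimal leading constant $\frac35$, compared with $\frac49$ for the rounding of [1].

We have not determined the exact optimum against oblivious opponents for fixed $k\ge3$. For $k=3$ and $a=\frac34$, it lies between $\frac{520}{2560}$ and $\frac{529}{2560}$. The constructions of Section 5 also rely on hiding future literals, and we do not know whether Lalani's technique [8] extends them to algorithms that see whole clauses. Finally, our characterization assumes $b_2=\frac14$. Allowing a larger loss on clauses of length two might improve the ratio $0.78$ for formulas that have none.
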